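# Sharp Thresholds for Utilitarian Alignment from Finite Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when human feedback reveals the average reward of a heterogeneous population. The result covers every finite feedback format with analytic answer probabilities that depend on reward differences, including pairwise comparisons, best-of-$m$ choices, rankings and adaptive refinement sessions. Each format has an odd integer $p$, its *order*, computed from a Taylor expansion in one variable. If individual rewards are $\alpha$-Hölder with $\alpha>1/p$, welfare differences are identified, and their minimax error from $N$ annotators is of order $N^{-(1-1/(p\alpha))/2}$. If $\alpha<1/p$, there are two populations with opposite average rewards whose answers to every question have exactly the same law. The identification result extends to arbitrary metric spaces of responses, including strings of tokens. For sessions with $k$ rounds and $m$ candidates per round, the order is given by a quadrature rule at the Farey fractions and is $\Theta(km^2)$. The holding time of a refinement Markov chain already attains it. This yields a utility with which Markov Chain from Human Feedback approaches the utilitarian policy above the threshold, whereas below it no method can. The main tool is a Bernstein inequality for sums of local analytic functions, with a constant independent of the number and size of the terms.

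## 1 Introduction

A generative model serves people who disagree about its outputs. A basic goal of alignment is to do well for them on average. Their rewards are not observed, however, and each person supplies only a few choices. Before selecting an alignment algorithm, one should know whether those choices determine the average reward at all.

### 1.1 Alignment with Heterogeneous Annotators

Suppose each annotator has a reward function $R$ and follows the Bradley–Terry model. Pooled comparisons reveal
$$
\mathcal P(x\prec y)=\mathbb E\,\sigma(R(y)-R(x)),\qquad \sigma(t)=(1+e^{-t})^{-1},
$$
whereas utilitarian welfare is $\bar R=\mathbb ER$. Reinforcement Learning from Human Feedback (RLHF) then ranks responses by Borda score, and $\mathcal P$ does not determine $\bar R$ (Siththaranjan et al., 2024; Shirali et al., 2025).

Gölz et al. (2025) quantify the loss. With rewards in $[0,\beta]$ and one comparison per annotator, the best guaranteed welfare ratio is $(\beta/2)\coth(\beta/2)$, and Nash Learning from Human Feedback (NLHF; Munos et al., 2024) attains it. For two or more comparisons per annotator, their lower bound covers only a restricted class of rules, since other rules might use the correlations within an annotator's answers.

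Additional feedback or structure can help. Aiyer and Shao (2026) study how the number of repeated comparisons must grow with the desired accuracy. For rewards that are linear in known features, identification results are given by Fox et al. (2012) and Chidambaram et al. (2025). Halpern et al. (2026) survey the area. We consider a bounded amount of feedback per person, and assume only that similar responses have similar rewards.

### 1.2 Markov Chain from Human Feedback (MCHF): Refinement as Feedback

Given a reference model $\mu_{\mathsf{ref}}$ and a pairwise utility $U$, Koriyama and Liang (2026) align a model by iterating the kernel
$$
\mathsf P(x,dy)\propto e^{U(x,y)}\mu_{\mathsf{ref}}(dy). \tag{1}
$$
They observe that a Markov chain lets a user refine an output repeatedly, and they ask which designs of $U$ have desirable social-choice properties. Their Example 2.3 shows that, for small reward differences, the Bradley–Terry margin is additive up to a cubic error.

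These observations suggest a design. Small edits have small reward differences, so their margins can be added along a chain of edits with little bias. A user's refinement session also contains several choices made with the same reward, which can reduce the bias further. The question is how far this can go, and whether an adaptive use of many distant responses could do better.

### 1.3 Our contribution: the Order of a Feedback Format

We show that one integer answers both questions. Restrict the annotator's reward to two values, $0$ and $\xi$, and approximate $\xi$ by a linear combination of answer probabilities. The order $p$ is the largest achievable exponent in an error $O(\xi^p)$.

**A threshold for every format.** Average reward is identified above Hölder exponent $1/p$ and is not identified below it (Theorem 3.1). Thus no finite format suffices for all continuous rewards, and questions involving many distinct responses never improve on the threshold reached with two at a time. We also obtain the minimax rate up to constants (Theorem 3.4).

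**Comparison between formats.** For $k$ adaptive pairwise comparisons, $p$ is the least odd integer greater than $k$. A single choice among at most $m$ candidates has at least the order of $\Phi_m\sim3m^2/\pi^2$ comparisons (Theorem 2.4). In each case it suffices to record how long the initial response survives in a refinement chain. Section 4 turns this record into a utility for MCHF.

**Technique.** The upper bounds add up local measurements, an idea that goes back to Fechnerian scaling (Dzhafarov and Colonius, 1999) and, in welfare economics, appears in Ng (1975). The main work is the lower bound. With two responses, non-identification follows by counting dimensions. On a connected space, we must match a continuum of nonlinear, multi-point statistics exactly, using continuous rewards.

We do this by duality, as in moment-matching arguments (Lepski et al., 1999), together with a new Bernstein inequality (Theorem 3.5). Controlling all Taylor coefficients by finitely many through the Hilbert basis theorem is the idea of the Bautin ideal (Françoise and Yomdin, 1997). Our inequality makes that control uniform over arbitrarily many, arbitrarily close evaluation points.

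**Notation.** For a function $V$ on $[0,1]$, let
$$
[V]_\alpha=\sup_{s\ne t}\frac{|V(s)-V(t)|}{|s-t|^\alpha},\qquad \|V\|_\alpha=\|V\|_\infty+[V]_\alpha .
$$
The real unit ball $B_\alpha$ of this norm is compact under uniform convergence, and $B_{\alpha'}\subset B_\alpha$ when $\alpha<\alpha'$. For a functional $F$, write $|F|_\alpha=\sup_{V\in B_\alpha}|F(V)|$. As in Koriyama and Liang (2026), $\mu_{\mathsf{RL}}(f)\propto e^f\mu_{\mathsf{ref}}$, and $\|U\|_\oplus$ is the $L^\infty$ distance from $U$ to the functions $g(x)+f(y)$. Positive constants $c,C$ may change between lines.

## 2 Definition of order: measuring the accuracy of a feedback format

Let $(\mathcal X,d)$ be a metric space of responses. A *population* is the law of a random function $R:\mathcal X\to\mathbb R$ with integrable values and
$$
|R(x)-R(y)|\le d(x,y)\qquad\text{for all }x,y.
$$

**Definition 2.1.** A *feedback format* consists of an integer $q$ and finitely many question types, each with finitely many answers. A question is a type together with a tuple $(x_1,\dots,x_q)\in\mathcal X^q$, with repetitions allowed. An annotator with reward $R$ gives answer $o$ with probability
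$$
f_o(R(x_1),\dots,R(x_q)).
$$
Each $f_o:\mathbb R^q\to(0,1]$ is real analytic and is unchanged when the same constant is added to all its arguments. We write $\mathcal F$ for the span of these functions over all types and answers.

Each annotator is drawn independently and answers one question, which may be an entire session. The definition includes logit and probit comparisons, Plackett–Luce rankings, and finite adaptive combinations of them. Two populations are *indistinguishable* if the answer to every question has the same law under both.

**Definition 2.2.** Let
$$
\mathcal S=\operatorname{span}\{\xi\mapsto f(\xi\mathbf 1_A):f\in\mathcal F,\ A\subset\{1,\dots,q\}\}.
$$
The *order* of the format is the largest $p$ such that $s(\xi)=\xi+O(\xi^p)$ as $\xi\to0$ for some $s\in\mathcal S$.

**Proposition 2.3.** *The order is finite and odd. There is a constant $C_0$, depending only on the format, with the following property. For all $x,y$, some randomized question involving only $x$ and $y$ has a score $Z$, computed from the question and its answer, such that $|Z|\le C_0$ and*
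$$
\bigl|\mathbb E[Z\mid R]-(R(y)-R(x))\bigr|\le C_0|R(y)-R(x)|^p.
$$

We call $U_0(x,y)=\mathbb EZ$ the *local utility*. It is determined by the laws of the answers, and it satisfies
$$
|U_0(x,y)-(\bar R(y)-\bar R(x))|\le C_0\,d(x,y)^p. \tag{2}
$$

Our main example is the format of *$(k,m)$-sessions*, where $k\ge1$ and $m\ge2$. A session has at most $k$ rounds. In each round, the annotator sees a list of at most $m$ responses and picks an entry $y$ with probability proportional to $e^{R(y)}$, using fresh randomness. Lists may depend arbitrarily on earlier picks. A session is a decision tree with one of finitely many shapes, so Definition 2.1 applies.

A *refinement chain* is a session in which each list contains the incumbent response, and the pick becomes the next incumbent. Its *holding time* is the number of rounds, at most $k$, that the initial entry survives.

Let $\mathcal T_m$ be the set of fractions in $(0,1)$ with denominator at most $m$, and let $\Phi_m=|\mathcal T_m|\sim3m^2/\pi^2$. Define
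$$
\omega(t)=\prod_{\tau\in\mathcal T_m}(t-\tau)^k,\qquad
\ell_*=\min\Bigl\{\ell\ge0:\int_0^1t^\ell\omega(t)\,dt\ne0\Bigr\}.
$$

**Theorem 2.4 (Order of a session).** *The format of all $(k,m)$-sessions has order*
$$
p=k\Phi_m+1+\ell_*,\qquad 0\le\ell_*\le\Phi_m.
$$
*If $k$ is even or $m\le4$, then $p$ is the least odd integer greater than $k\Phi_m$. Recording only the holding time of a refinement chain gives the same order.*

| Order $p$ | $m=2$ | $m=3$ | $m=4$ |
|---|---|---|---|
| $k=1$ | 3 | 5 | 7 |
| $k=2$ | 3 | 7 | 11 |
| $k=3$ | 5 | 11 | 17 |
| $k=4$ | 5 | 13 | 21 |

## 3 Sharp Thresholds for Learning the Average Reward

Throughout this section, we fix a format of order $p$.

### 3.1 Identification

For $r\ge1$, define the *chain distance*
$$
d_r(x,y)=\inf\Bigl\{\sum_{i=1}^n d(z_{i-1},z_i)^r:\ n\ge1,\ z_0=x,\ z_n=y\Bigr\}.
$$
Our main theorem describes the directions in which the average reward can change without changing the data.

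**Theorem 3.1 (Identification threshold).** *Let $(\mathcal X,d)$ be any metric space.*

1. *If two populations are indistinguishable, the difference $\Delta$ of their average rewards satisfies*
$$
|\Delta(x)-\Delta(y)|\le2C_0\,d_p(x,y)\qquad\text{for all }x,y.
$$
2. *For every $r>p$, there is $c>0$, depending only on $r$ and the format, with the following property. Whenever $g:\mathcal X\to[0,1]$ satisfies $|g(x)-g(y)|\le d_r(x,y)$ for all $x,y$, there are two indistinguishable populations, with rewards in $[-1,1]$, whose average rewards are $cg$ and $-cg$.*

Taking $g=\min\{1,d_r(x,\cdot)\}$ shows that the worst-case ambiguity of $\bar R(y)-\bar R(x)$ lies between $2c\min\{1,d_r(x,y)\}$ and $2C_0d_p(x,y)$. Neither constant depends on the response space.

**Example 3.2 (Continuous responses).** Let $\mathcal X$ be a convex subset of a normed space, with $d(x,y)=\|x-y\|^\alpha$ and $0<\alpha\le1$. If $\alpha>1/p$, subdividing a segment gives $d_p=0$, so $\bar R$ is identified up to an additive constant. If $\alpha<1/p$, take $r=1/\alpha$, so that $d_r(x,y)=\|x-y\|$. Then a fixed positive multiple of any 1-Lipschitz function $g:\mathcal X\to[0,1]$ can be confused with its negative.

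**Example 3.3 (Strings of tokens).** Let $\mathcal X$ consist of the strings of length $n$ over a finite alphabet. Suppose that changing one token changes each person's reward by at most $n^{-\alpha}$, where $\alpha>0$. Then $d_r$ is $n^{-r\alpha}$ times Hamming distance. If $\alpha>1/p$, all welfare differences are determined up to $O(n^{1-p\alpha})$. If $\alpha<1/p$, the ambiguity stays bounded away from zero as $n\to\infty$.

### 3.2 Sample complexity

Take $\mathcal X=[0,1]$ and $d(x,y)=|x-y|^\alpha$. Let $\mathcal R_N(\alpha)$ be the minimax expected absolute error for estimating $\bar R(1)-\bar R(0)$ from $N$ annotators. Each question may depend on all earlier answers.

**Theorem 3.4 (Minimax rate).** *With constants depending only on $\alpha$ and the format,*
$$
\mathcal R_N(\alpha)\asymp
\begin{cases}
1,&0<\alpha<1/p,\\[2pt]
N^{-\frac12\left(1-\frac1{p\alpha}\right)},&1/p<\alpha\le1.
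\end{cases}
$$

For Lipschitz rewards, one or two comparisons per person give the rate $N^{-1/3}$. Three comparisons, or one choice among at most three candidates, give $N^{-2/5}$. No finite format reaches $N^{-1/2}$. Since the classes are nested, $\mathcal R_N(1/p)=N^{-o(1)}$ when $p>1$, so no polynomial rate is possible at the threshold.

### 3.3 A Bernstein inequality for local sums

Let $\mathcal G$ be a finite-dimensional space of real analytic functions on $\mathbb R^q$. A *$q$-local sum over $\mathcal G$* is a finite sum
$$
F(V)=\sum_{\mathbf x}f_{\mathbf x}(V(x_1),\dots,V(x_q)),\qquad \mathbf x\in[0,1]^q,\quad f_{\mathbf x}\in\mathcal G.
$$
Write $F_j$ for the homogeneous part of degree $j$ in its Taylor series at $V=0$.

**Theorem 3.5 (Bernstein inequality).** *For $0<\alpha<\alpha'\le1$ and $j\ge1$, there is $C=C(\mathcal G,\alpha,\alpha',j)$ such that every $q$-local sum over $\mathcal G$ satisfies*
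$$
|F_j|_{\alpha'}\le C|F|_\alpha.
$$

Cauchy's estimate does not give this bound. The terms of $F$ may be arbitrarily large and numerous, and their cancellation is known only for real $V$.

The theorem is used as follows. For step rewards, the definition of order provides a combination of the first $p$ Taylor coefficients that removes every answer probability but retains the mean. A step is not continuous. After averaging over its location, however, its first $p$ moments can be reproduced by a signed mixture of Hölder functions of any exponent below $1/p$. Theorem 3.5 converts this statement about moments into an exact statement about answer probabilities.

## 4 Designing the Utility of MCHF

Let $\mathcal X$ be bounded and separable, and fix $\gamma>0$. The regularized welfare
$$
W(\mu)=\int\bar R\,d\mu-\gamma^{-1}D_{\mathsf{KL}}(\mu\mid\mu_{\mathsf{ref}})
$$
is maximized by $\mu_*=\mu_{\mathsf{RL}}(\gamma\bar R)$. We call $W(\mu_*)-W(\mu)$ the *regret* of $\mu$.

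### 4.1 Chained utilities

For each pair $(x,y)$, choose measurably a chain from $x$ to $y$ with $\sum_id(z_{i-1},z_i)^p\le L$. Set
$$
U(x,y)=\gamma\sum_iU_0(z_{i-1},z_i).
$$

**Corollary 4.1.** *This utility satisfies $\|U\|_\oplus\le\gamma C_0L$. For the kernel (1), the stationary distribution and every iterate $\mu_{\mathsf{ref}}\mathsf P^t$, $t\ge1$, have regret at most $2C_0L$.*

*Conversely, let $c$ and $g$ be as in Theorem 3.1(2). On one of the two populations, any alignment method using the format has expected regret at least*
$$
\frac1{2\gamma}\log\Bigl(\int e^{\gamma cg}\,d\mu_{\mathsf{ref}}\int e^{-\gamma cg}\,d\mu_{\mathsf{ref}}\Bigr),
$$
*even with unlimited data. This quantity is positive unless $g$ is $\mu_{\mathsf{ref}}$-almost surely constant.*

In Example 3.2 with $\mathcal X$ bounded and $\alpha>1/p$, we can make $L$ arbitrarily small. MCHF then approaches the utilitarian policy, even when the pooled preferences contain cycles.

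### 4.2 Local edits

A Markov chain that makes only small edits needs no explicit choice of chains. Let $\mathcal X$ be finite and $\mu_{\mathsf{ref}}>0$. Let $\mathsf Q$ be an irreducible, $\mu_{\mathsf{ref}}$-reversible kernel whose moves have length at most $\delta$. Propose $y\sim\mathsf Q(x,\cdot)$ and accept it with probability $\sigma(\gamma U_0(x,y))$. This is Barker's rule, which Sanborn and Griffiths (2007) used to sample from the preferences of one person.

**Proposition 4.2.** *Let $\lambda$ be the spectral gap of the same chain with $U_0(x,y)$ replaced by $\bar R(y)-\bar R(x)$. The stationary distribution $\mu$ of the chain using $U_0$ satisfies*
$$
d_{\mathsf{TV}}(\mu,\mu_*)\le\sqrt{2/\lambda}\,\bigl(e^{\gamma C_0\delta^p}-1\bigr).
$$

## 5 Discussion

For every finite format in Definition 2.1, a calculation in one variable gives both the identification threshold and the minimax rate. For choice sessions, a refinement chain attains them using only its holding time.

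We have not settled exact identification at $\alpha=1/p$, where we only exclude polynomial rates. The results are worst-case statements, and the lower-bound constants are not explicit. The upper bounds rely on the choice model. In particular, sessions require fresh noise in each round, and for $m\ge3$ the choice rule must remain valid on lists containing duplicates. It would be useful to find the thresholds for higher moments of the reward, which matter for inequality-averse objectives.

## A Proof for Section 2

### A.1 Proof of Proposition 2.3

Taking $s=0$ shows that $p\ge1$. The space $\mathcal S$ is finite-dimensional and consists of bounded analytic functions, so it does not contain the function $\xi$. The subspaces of $\mathcal S+\mathbb R\xi$ vanishing at zero to order at least $j$ decrease with $j$ and have intersection $\{0\}$. They are therefore eventually zero, and $p<\infty$.

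Translation invariance gives $f(-\xi\mathbf 1_A)=f(\xi\mathbf 1_{A^c})$. We may thus replace an optimal $s$ by its odd part. The nonzero odd function $s(\xi)-\xi$ then vanishes to order exactly $p$, so $p$ is odd. Since $s$ is bounded, $|s(\xi)-\xi|\le C|\xi|^p$ on all of $\mathbb R$.

Write $s(\xi)=\sum_{i=1}^Ic_if_{o_i}(\xi\mathbf 1_{A_i})$. Draw $i$ uniformly, and ask the question of the type containing $o_i$, with $y$ in the positions $A_i$ and $x$ elsewhere. Set $Z=Ic_i$ if the answer is $o_i$, and $Z=0$ otherwise. Then $\mathbb E[Z\mid R]=s(R(y)-R(x))$. ∎

### A.2 Proof of Theorem 2.4

Put $w=e^\xi-1$. In a list with $a$ entries of reward $0$ and $b$ entries of reward $\xi$, each choice probability is $1/(a+be^\xi)$ or $e^\xi/(a+be^\xi)$. It is constant if $ab=0$. Otherwise its denominator is $(a+b)(1+\tau w)$, where $\tau=b/(a+b)\in\mathcal T_m$.

An answer probability is a product of at most $k$ such factors. As a rational function of $w$, it is bounded at infinity. Partial fractions give
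$$
\mathcal S\subset\operatorname{span}\{1,\ (1+\tau w)^{-i}:\tau\in\mathcal T_m,\ 1\le i\le k\}.
$$
If the list is repeated, an incumbent of reward $0$ survives $i$ rounds with probability $(a+b)^{-i}(1+\tau w)^{-i}$. Thus equality holds, even for the format that records only holding times.

It follows that the elements of $\mathcal S$ vanishing at zero are exactly the functions
$$
s=Q\Bigl(t\mapsto\frac w{1+tw}\Bigr),\qquad
Q(g)=\sum_{\tau\in\mathcal T_m}\sum_{i=0}^{k-1}c_{\tau,i}\,g^{(i)}(\tau).
$$
Since $\xi=\int_0^1w(1+tw)^{-1}dt$, we have, for $|w|<1$,
$$
s-\xi=\sum_{\ell\ge0}(-1)^\ell w^{\ell+1}\Bigl(Q(t^\ell)-\int_0^1t^\ell\,dt\Bigr).
$$
The order of this error is one more than the first degree that $Q$ integrates incorrectly.

By Hermite interpolation, exactly one $Q$ is correct in all degrees below $k\Phi_m$, and this $Q$ must be optimal. It annihilates all multiples of $\omega$. Division by $\omega$ shows that its first error occurs in degree $k\Phi_m+\ell_*$, which proves the formula.

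If $k$ is even, then $\omega\ge0$ and $\ell_*=0$. Suppose $k$ is odd. Then $\omega$ is odd about $1/2$, so $\ell_*\ge1$. Also $\omega(t)\prod_\tau(t-\tau)\ge0$, so $\ell_*\le\Phi_m$. This settles $m=2$.

For $m=3,4$, the integral $\int_0^1t\omega(t)\,dt$ is a positive multiple of
$$
\int_0^1z^{k+1}\prod_{a\in E}(z^2-a^2)^k\,dz,
$$
where $E=\{1/3\}$ and $E=\{1/3,1/2\}$, respectively. The integrand is negative only on $(0,1/3)$ in the first case, and only on $(1/3,1/2)$ in the second. On that interval, replacing $z$ by $z+1/2$ makes every factor positive and increases its absolute value. Hence the integral is positive and $\ell_*=1$. ∎

## B Proof for Section 3.3

We prove Theorem 3.5 first, since Theorem 3.1 depends on it.

Let $P$ be a homogeneous polynomial of degree $i\ge1$ in finitely many values of $V$. Let $\partial_z$ denote differentiation with respect to $V(z)$. For a function $T$ on $[0,1]^i$, define the finite sum
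$$
\langle P,T\rangle=\sum_{z_1,\dots,z_i}T(z_1,\dots,z_i)\,\partial_{z_1}\cdots\partial_{z_i}P.
$$
With independent uniform signs $\varepsilon_l$, polarization gives
$$
\langle P,a_1\otimes\cdots\otimes a_i\rangle=\mathbb E\Bigl[\varepsilon_1\cdots\varepsilon_i\,P\Bigl(\sum_l\varepsilon_la_l\Bigr)\Bigr].
$$
After normalizing and separating real and imaginary parts, we obtain, for complex $a_l$,
$$
|\langle P,a_1\otimes\cdots\otimes a_i\rangle|\le(2i)^i\sup_{V\text{ real},\ \|V\|\le1}|P(V)|\ \prod_l\|a_l\|. \tag{3}
$$
This holds for every norm of the form $\|V\|=\eta^{-1}\|V\|_\infty+[V]_\alpha$ with $\eta>0$.

### B.1 Finitely many Taylor terms control the others

In this subsection, a *series* is a real power series converging near the origin. Local sums are defined for series in the same way as for functions.

**Lemma B.1.** *For every finite-dimensional space $\mathcal G$ of series in $q$ variables, there are integers $A,D\ge1$ such that every $q$-local sum over $\mathcal G$ satisfies*
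$$
|F_j|_{\alpha'}\le A^j(\alpha'-\alpha)^{-A}\max_{1\le i\le D}|F_i|_\alpha
$$
*for all $j\ge1$ and $0<\alpha<\alpha'\le1$.*

*Proof.* We use induction on $q$. The case $q=0$ is trivial. Let $q\ge1$. All constants below depend only on $\mathcal G$ and $q$.

Enlarge $\mathcal G$ to be closed under permutations of the variables. Sorting tuples and collecting terms gives
$$
F(V)=\sum_{x_1<\cdots<x_q}f_{\mathbf x}(V(\mathbf x))+F'(V),\qquad f_{\mathbf x}\in\mathcal G.
$$
Here $F'$ collects the tuples with a repeated entry. It is $(q-1)$-local over the span of the series obtained from $\mathcal G$ by identifying two variables. From now on, sums over $\mathbf x$ run over increasing tuples.

**Step 1: A finite set of coefficients.** For variables $v_1,\dots,v_q$, put $v_0=0$ and introduce the gap coordinates $\xi_e=v_{e+1}-v_e$, $0\le e<q$. Define linear functionals $L_\beta$ on $\mathcal G$ by
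$$
\partial_{v_1}\cdots\partial_{v_q}f=\sum_{\beta\in\mathbb N^q}L_\beta(f)\,\xi^\beta,\qquad \mathbb N=\{0,1,\dots\}.
$$
Convergence gives $\|L_\beta\|\le C^{|\beta|+1}$.

Consider the submodule of $\mathcal G^*\otimes\mathbb R[z_0,\dots,z_{q-1}]$ generated by the elements $L_\beta z^\beta$. By the Hilbert basis theorem, it is generated by those with index in a finite set $\Gamma$. Comparing coefficients of $z^\beta$ gives
$$
L_\beta=\sum_{\kappa\in\Gamma,\ \kappa\le\beta}c_{\beta\kappa}L_\kappa,\qquad |c_{\beta\kappa}|\le C^{|\beta|+1}, \tag{4}
$$
where $\kappa\le\beta$ is meant coordinatewise. To obtain the bound, fix a basis of $\operatorname{span}\{L_\kappa:\kappa\in\Gamma'\}$ among its generators for each of the finitely many subsets $\Gamma'\subset\Gamma$. Choose $D_0\ge q$ with $q+|\kappa|\le D_0$ for every $\kappa\in\Gamma$.

**Step 2: Separating the part that involves all $q$ points.** Fix a smooth nonincreasing function $\phi$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Set $\psi(t)=\phi(t)-\phi(2t)$, which is supported in $[1/2,2]$. For $\mathbf n\in\mathbb N^{q-1}$, let
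$$
\Psi_{\mathbf n}(\mathbf x)=\prod_{e=1}^{q-1}\psi\bigl(2^{n_e}(x_{e+1}-x_e)\bigr).
$$
These functions sum to $1$ on increasing tuples in $[0,1]^q$.

Put $u_0=1$, $u_e=2^{-n_e}$ and $n_*=\max\{0,n_1,\dots,n_{q-1}\}$. The gaps adjacent to position $i$ are gap $i-1$ and, if $i<q$, gap $i$. Choose the one with smaller $u_e$, call its scale $\rho_i$, and let $i'\in\{i-1,i+1\}$ be its other endpoint. Define
$$
J_ig(v)=\int_{v_{i'}}^{v_i}g(v_1,\dots,v_{i-1},y,v_{i+1},\dots,v_q)\,dy,\qquad J_{\mathbf n}=J_q\cdots J_1.
$$
Then $\partial_{v_1}\cdots\partial_{v_q}J_{\mathbf n}$ is the identity. At most $2^q$ different operators $J_{\mathbf n}$ occur. Set
$$
G(V)=\sum_{\mathbf n}\sum_{\mathbf x}\Psi_{\mathbf n}(\mathbf x)\,\bigl(J_{\mathbf n}\partial_{v_1}\cdots\partial_{v_q}f_{\mathbf x}\bigr)(V(\mathbf x)).
$$

The series $f-J_{\mathbf n}\partial_{v_1}\cdots\partial_{v_q}f$ is annihilated by $\partial_{v_1}\cdots\partial_{v_q}$, so each of its monomials in $v$ omits a variable. Group the monomials by their first omitted variable. This uses finitely many linear maps on $\mathcal G$. Consequently, $F-G$ is $(q-1)$-local over a finite-dimensional space of series that depends only on $\mathcal G$.

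We also need the size of $J_{\mathbf n}\xi^\beta$. For a polynomial $Q=\sum_\ell Q_\ell\xi^\ell$, define the submultiplicative norm
$$
\|Q\|_*=\sum_\ell|Q_\ell|\,u^{\alpha'\ell},\qquad u^{\alpha'\ell}=\prod_eu_e^{\alpha'\ell_e}.
$$
Let $e$ be the gap chosen at position $i$. Parametrize the integral defining $J_i$ by $\theta\in[0,1]$. This replaces $\xi_e$ by $\theta\xi_e$, adds $(1-\theta)\xi_e$ to the other adjacent coordinate if there is one, and multiplies by $\pm\xi_e$. Since $u_e$ is the smaller adjacent scale, the substitution at most doubles the norm of each coordinate. Thus $\|J_iQ\|_*\le2^{\deg Q}\rho_i^{\alpha'}\|Q\|_*$. The polynomial $J_{\mathbf n}\xi^\beta$ is therefore homogeneous of degree $j=|\beta|+q$, with
$$
\|J_{\mathbf n}\xi^\beta\|_*\le2^{qj}\,u^{\alpha'\beta}\prod_{i=1}^q\rho_i^{\alpha'}. \tag{5}
$$

**Step 3: Reading the coefficients from low-degree terms.** Fix $V\in B_{\alpha'}$ and $j\ge q$. For $j<q$ we have $G_j=0$. By (4),
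$$
G_j(V)=\sum_{\mathbf n}\ \sum_{|\beta|=j-q}\ \sum_{\kappa\in\Gamma,\ \kappa\le\beta}c_{\beta\kappa}\sum_{\mathbf x}L_\kappa(f_{\mathbf x})\,w_{\mathbf n,\beta}(\mathbf x), \tag{6}
$$
where $w_{\mathbf n,\beta}(\mathbf x)=\Psi_{\mathbf n}(\mathbf x)\,(J_{\mathbf n}\xi^\beta)(V(\mathbf x))$.

Let $H_n(t)=\sum_{l=0}^{n+1}\psi(2^lt)$. It equals $0$ for $t\le0$ and $1$ for $2^{-n-1}\le t\le1$. Given $\mathbf n,\beta,\kappa$, introduce variables $s_1,\dots,s_q$ and $t_{e,l}$, for $0\le e<q$ and $1\le l\le\kappa_e$. Define
$$
T(\mathbf s,\mathbf t)=w_{\mathbf n,\beta}(\mathbf s)\prod_{e=1}^{q-1}\prod_{l=1}^{\kappa_e}H_{n_e}(t_{e,l}-s_e).
$$
This function is constant in the variables $t_{0,l}$. We claim that
$$
\langle F_{q+|\kappa|},T\rangle=\kappa!\sum_{\mathbf x}L_\kappa(f_{\mathbf x})\,w_{\mathbf n,\beta}(\mathbf x). \tag{7}
$$
Indeed, $T$ vanishes unless $s_1<\cdots<s_q$. The derivatives $\partial_{s_1}\cdots\partial_{s_q}$ then annihilate $F'$ and every term with $\mathbf x\ne\mathbf s$. In the remaining term, each $t_{e,l}$ must be one of the $x_i$. On the support of $\Psi_{\mathbf n}$, we have $H_{n_e}(x_i-x_e)=\mathbf 1\{i>e\}$. Summing over $t_{e,l}$ therefore applies $\sum_{i>e}\partial_{v_i}=\partial_{\xi_e}$, and the same holds for $e=0$. This proves (7).

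**Step 4: Bounding the test function.** For $0<u\le1$, let
$$
\|a\|_{(u)}=\|a\|_\infty+u^\alpha[a]_\alpha.
$$
This norm is submultiplicative and increasing in $u$, and $\|a\|_\alpha\le u^{-\alpha}\|a\|_{(u)}$. Say that a kernel has *cost at most $K$ at scale $u$* if it can be written as $\int a_\zeta(s)b_\zeta(t)\,\nu(d\zeta)$ for a complex measure $\nu$ with
$$
\int\|a_\zeta\|_{(u)}\|b_\zeta\|_{(u)}\,|\nu|(d\zeta)\le K.
$$
Costs add under sums and multiply under products.

Let $u=2^{-n}$. For $l\le n+1$, the function $t\mapsto e^{\mathrm i\zeta2^lt}$ has norm $\|\cdot\|_{(u)}$ at most $3+4|\zeta|$. Fourier inversion shows that $\psi(2^l(t-s))$ has cost at most $C$. Hence $H_n(t-s)$ has cost at most $C(n+2)$.

Next we show that, for every integer $\ell\ge0$,
$$
\psi\bigl((t-s)/u\bigr)\,(V(t)-V(s))^\ell\quad\text{has cost at most }C^{\ell+1}u^{\alpha'\ell}\text{ at scale }u. \tag{8}
$$
For $b\in\{0,\dots,7\}$, let
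$$
\chi_b(s)=\sum_{l\equiv b\ (\mathrm{mod}\ 8)}(1-|s/u-l|)_+ .
$$
Then $\sum_b\chi_b=1$ and $\|\chi_b\|_{(u)}\le2$. Define $\pi_b$ to equal $lu$ on $[(l-3)u,(l+3)u]$ for each $l\equiv b$, interpolate linearly between these intervals, and clip the values to $[0,1]$. This map is 4-Lipschitz and moves points of $[0,1]$ by at most $3u$.

Put $V_b=V-V\circ\pi_b$. Then $\|V_b\|_\infty\le3u^{\alpha'}$ and $[V_b]_{\alpha'}\le5$. Since $\min\{u,|t-s|\}^{\alpha'}\le u^{\alpha'-\alpha}|t-s|^\alpha$, we get $\|V_b\|_{(u)}\le Cu^{\alpha'}$. Whenever $\chi_b(s)\psi((t-s)/u)\ne0$, we have $\pi_b(s)=\pi_b(t)$. The kernel in (8) therefore equals
$$
\sum_b\psi\bigl((t-s)/u\bigr)\,\chi_b(s)\,(V_b(t)-V_b(s))^\ell,
$$
which proves (8).

Now expand $J_{\mathbf n}\xi^\beta$ into monomials $\xi^\ell$. Each resulting term of $T$ is a product of $V(s_1)^{\ell_0}$, one kernel of type (8) for each gap $e\ge1$, and the kernels $H_{n_e}(t_{e,l}-s_e)$. We have $\|V\|_{(1)}\le1$. The variable $s_i$ occurs only in factors whose scale is at least $\rho_i$, and $t_{e,l}$ occurs only at scale $u_e$.

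Write the product as an integral of tensor products, convert the scaled norms to $\|\cdot\|_\alpha$, and apply (3). With $M=\max_{1\le i\le D_0}|F_i|_\alpha$, this gives
$$
|\langle F_{q+|\kappa|},T\rangle|\le C^j(n_*+2)^{D_0}\,\|J_{\mathbf n}\xi^\beta\|_*\ u^{-\alpha\kappa}\Bigl(\prod_i\rho_i^{-\alpha}\Bigr)M.
$$
Since $\kappa\le\beta$, we have $u^{\alpha'\beta-\alpha\kappa}\le1$. Moreover, all $\rho_i\le1$, and at least one equals $2^{-n_*}$. Thus (5) yields
$$
|\langle F_{q+|\kappa|},T\rangle|\le C^j(n_*+2)^{D_0}\,2^{-(\alpha'-\alpha)n_*}M. \tag{9}
$$

**Step 5: Completing the induction.** There are at most $2^j$ indices $\beta$ in (6), and at most $(n+1)^{q-1}$ vectors $\mathbf n$ with $n_*=n$. Combining (6), (7) and (9) gives
$$
|G_j|_{\alpha'}\le C^j(\alpha'-\alpha)^{-D_0-q}\max_{1\le i\le D_0}|F_i|_\alpha. \tag{10}
$$
The definition of $G$ does not involve the exponents, so (10) holds for every pair of them.

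Let $\alpha''=(\alpha+\alpha')/2$. The induction hypothesis for $F-G$ provides $A',D'$ such that
$$
|(F-G)_j|_{\alpha'}\le(A')^j(\alpha'-\alpha'')^{-A'}\max_{1\le i\le D'}\bigl(|F_i|_{\alpha''}+|G_i|_{\alpha''}\bigr).
$$
Use $|F_i|_{\alpha''}\le|F_i|_\alpha$, and bound $|G_i|_{\alpha''}$ by (10) for the pair $(\alpha,\alpha'')$. Adding the bound (10) on $G_j$ proves the lemma, with $D=\max\{D_0,D'\}$ and a sufficiently large $A$. ∎

### B.2 Proof of Theorem 3.5

Take $A,D$ from Lemma B.1, enlarging $D$ so that $D\ge j$. Put $M(\theta)=\max_{1\le i\le D}|F_i|_\theta$. Let $\alpha\le\theta<\theta'\le\alpha'$, $\epsilon=\theta'-\theta$ and $V\in B_{\theta'}$.

Suppose $0<a\le1/(2A)$ is smaller than a common radius of convergence for $\mathcal G$. For $|t|\le a$, Lemma B.1 bounds the tail of the Taylor series of $F(tV)$, and so
$$
\Bigl|\sum_{i=0}^Dt^iF_i(V)\Bigr|\le|F|_\alpha+2(aA)^{D+1}\epsilon^{-A}M(\theta).
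$$
All norms on polynomials of degree at most $D$ are equivalent. Applying this in the variable $t/a$ gives
$$
M(\theta')\le Ca^{-D}|F|_\alpha+Ca\,\epsilon^{-A}M(\theta).
$$
Choose $a=c\epsilon^A$ with $c$ small enough. Then
$$
M(\theta')\le C\epsilon^{-AD}|F|_\alpha+\tfrac12M(\theta).
$$
Iterate this inequality along $\theta_n=\alpha+(\alpha'-\alpha)/n$. Since $F$ is a finite sum, $M(\theta_n)\le M(\alpha)<\infty$, so the remainder tends to zero. We conclude that
$$
M(\alpha')\le C|F|_\alpha\sum_{n\ge1}2^{1-n}\Bigl(\frac{n(n+1)}{\alpha'-\alpha}\Bigr)^{AD}.
$$
The series converges, which proves the theorem. ∎

## C Proof for Sections 3.1 and 3.2

### C.1 Step rewards

Write $s_j$ for the $j$th Taylor coefficient of $s\in\mathcal S$. The space $\mathcal S$ contains the constants. Hence, by maximality of $p$, the vector $(1,0,\dots,0)$ is not of the form $(s_1,\dots,s_p)$ with $s\in\mathcal S$. Linear algebra provides $b_1,\dots,b_p$ such that
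$$
b_1=1,\qquad \sum_{j=1}^pb_js_j=0\quad\text{for every }s\in\mathcal S. \tag{11}
$$

Let $S_0$ be the $2\pi$-periodic indicator of $[0,\pi)$. For $0<h\le1$, let $S_h(t)=h^{-1}\int_0^hS_0(t-y)\,dy$. These functions agree outside a set of measure $2h$ per period. For a polynomial $P$ in finitely many values of $V$, and for $0\le h\le1$, define
$$
\Lambda_h(P)=\int_0^{2\pi}P\bigl(S_h(\cdot-\theta)\bigr)\cos\theta\,d\theta.
$$

**Lemma C.1.** *Let $\|V\|=\eta^{-1}\|V\|_\infty+[V]_\alpha$, let $0<h\le1$, and set*
$$
a_n=\frac{\eta^{-1}+|n|^\alpha}{(1+|n|)(1+h|n|)},\qquad n\in\mathbb Z.
$$
*Let $p'$ be the conjugate exponent of $p$. Every homogeneous $P$ of degree $1\le j\le p$ satisfies*
$$
|\Lambda_h(P)|\le C\,\|a\|_{\ell^{p'}}^{\,j}\sup_{\|V\|\le1}|P(V)|,
$$
*where $C$ depends only on $p$.*

*Proof.* Write $e_n(t)=e^{\mathrm int}$. The Fourier coefficients of $S_h$ are at most $C(1+|n|)^{-1}(1+h|n|)^{-1}$ in absolute value. Thus its Fourier series converges absolutely, and $|\widehat S_h(n)|\,\|e_n\|\le Ca_n$. Expanding and integrating in $\theta$ gives
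$$
\Lambda_h(P)=\frac\pi{j!}\sum_{n_1+\cdots+n_j=\pm1}\ \Bigl(\prod_l\widehat S_h(n_l)\Bigr)\langle P,e_{n_1}\otimes\cdots\otimes e_{n_j}\rangle.
$$
Apply (3). By Young's inequality, the $j$-fold convolution of $a$ is bounded by $\|a\|_{\ell^{j'}}^j$, where $j'$ is conjugate to $j$. This is at most $\|a\|_{\ell^{p'}}^j$ because $j'\ge p'$. ∎

### C.2 Proof of Theorem 3.1

Indistinguishable populations have the same $U_0$. Summing (2) along a chain for both populations, and taking the infimum over chains, proves part 1.

For part 2, set $\alpha=1/r$ and choose $\alpha<\alpha'<1/p$. We first work on $[0,1]$. Let $\mathcal G$ be the span of $\mathcal F$ and the coordinate function $v_1$. For a local sum $F$ over $\mathcal G$, define
$$
\Lambda(F)=\sum_{j=1}^pb_j\Lambda_0(F_j).
$$
Since $S_0$ takes only the values $0$ and $1$, equation (11) gives
$$
\Lambda\bigl(V\mapsto f(V(\mathbf x))\bigr)=0\quad(f\in\mathcal F),\qquad
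\Lambda\bigl(V\mapsto V(t)\bigr)=\int_{t-\pi}^t\cos\theta\,d\theta=2\sin t. \tag{12}
$$

Because $\alpha'<1/p$, the sequence $(1+|n|)^{\alpha'-1}$ belongs to $\ell^{p'}$. Apply Lemma C.1 with exponent $\alpha'$ and $\eta=1$, and let $h\to0$ by bounded convergence. Together with Theorem 3.5, this yields
$$
|\Lambda(F)|\le C\sum_{j=1}^p|F_j|_{\alpha'}\le C|F|_\alpha.
$$
Thus $\Lambda$ is a well-defined bounded linear functional on a subspace of $C(B_\alpha)$. By the Hahn–Banach and Riesz theorems, it is represented by a finite signed measure $\nu=\nu_+-\nu_-$ on $B_\alpha$.

Since $1\in\mathcal F$, equation (12) shows that $\nu_+$ and $\nu_-$ have the same mass $M>0$. It also shows that the populations $\nu_\pm/M$ are indistinguishable, and that their means $m_\pm\in B_\alpha$ satisfy $m_+(t)-m_-(t)=2M^{-1}\sin t$.

Mix each population, with weight $1/2$, with a point mass at $-(m_++m_-)/2\in B_\alpha$. The resulting populations remain indistinguishable, and their means are $\pm(2M)^{-1}\sin t$.

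Finally, draw $V$ from either population and define
$$
R(x)=V\bigl(\arcsin(g(x)/2)\bigr).
$$
The map $z\mapsto\arcsin(z/2)$ is 1-Lipschitz from $[0,1]$ into $[0,1]$. Since $d_r\le d^r$, we have
$$
|R(x)-R(y)|\le|g(x)-g(y)|^{1/r}\le d(x,y).
$$
Every question on $\mathcal X$ becomes a question on $[0,1]$, so the two populations are indistinguishable. Their average rewards are $\pm g/(4M)$, and $M$ depends only on $r$ and the format. ∎

### C.3 Proof of Theorem 3.4

For $\alpha<1/p$, Theorem 3.1 with $r=1/\alpha$ and $g(x)=x$ gives a constant lower bound. The zero estimator has error at most $1$. Assume from now on that $1/p<\alpha\le1$.

**Upper bound.** Divide $[0,1]$ into $n$ equal intervals. For each annotator, choose one interval uniformly and obtain the score $Z$ of Proposition 2.3 for its endpoints. Average the values $nZ$. By (2), the expected absolute error is at most
$$
C_0\bigl(n^{1-p\alpha}+nN^{-1/2}\bigr).
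$$
Taking $n=\lceil N^{1/(2p\alpha)}\rceil$ gives the stated rate.

**Lower bound.** For $0<h\le1$, set $\eta=h^{\alpha-1/p}$. Let $K\subset B_\alpha$ be the compact unit ball of the norm $\eta^{-1}\|V\|_\infty+[V]_\alpha$. Splitting the sum at $|n|=1/h$ shows that the sequence in Lemma C.1 satisfies
$$
\|a\|_{\ell^{p'}}\le C\bigl(\eta^{-1}+h^{1/p-\alpha}\bigr)\le C\eta^{-1}.
$$
For each $1\le j\le p$, the Hahn–Banach and Riesz theorems therefore give a signed measure $\nu_j$ on $K$ that represents $\Lambda_h$ on homogeneous polynomials of degree $j$. Its total variation is at most $C\eta^{-p}$.

Fix $D\ge p$ with $(D+1-p)(\alpha-1/p)\ge1$. By Vandermonde inversion, there are finitely supported signed measures $\lambda_j$ on $[0,1]$, independent of $h$, such that
$$
\int z^i\,\lambda_j(dz)=\mathbf 1\{i=j\},\qquad 0\le i\le D.
$$
Let $\nu$ be the image of $\sum_jb_j\,\lambda_j\otimes\nu_j$ under $(z,V)\mapsto zV$. It is supported on $K$, has total mass zero, and has total variation at most $M=C\eta^{-p}$. Applying it to a linear functional gives
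$$
\int(V(1)-V(0))\,d\nu=\frac2h\int_0^h\bigl(\sin(1-y)+\sin y\bigr)\,dy\ge2\sin1>1. \tag{13}
$$

Now let $F(V)=f_o(V(\mathbf x))$ be any answer probability. On $K$, its Taylor remainder after degree $D$ is $O(\eta^{D+1})$, uniformly in $\mathbf x$. Hence
$$
\int F\,d\nu=\sum_{j=1}^pb_j\Lambda_h(F_j)+O(\eta^{D+1-p})=O(h). \tag{14}
$$
For the last step, $\eta^{D+1-p}\le h$ by the choice of $D$. Also, $\sum_jb_jF_j(S_h(\cdot-\theta))$ is bounded and, by (11), vanishes whenever every $S_h(x_i-\theta)$ lies in $\{0,1\}$. The remaining values of $\theta$ have measure at most $2qh$.

Complete the positive and negative parts of $\nu/M$ to probability measures by adding the same point mass at $V=0$ to each. By (13), their values of $\bar R(1)-\bar R(0)$ differ by at least $c\eta^p=ch^{p\alpha-1}$. By (14), their answer probabilities differ by at most $Ch^{p\alpha}$ for every question.

All these probabilities are bounded below, because each $f_o$ is positive and continuous on $[-1,1]^q$. The KL divergence for one annotator is therefore at most $Ch^{2p\alpha}$. By the chain rule, the divergence between the two transcripts of any adaptive procedure is at most $CNh^{2p\alpha}$.

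Choose $h=c_1N^{-1/(2p\alpha)}$ with $c_1$ small enough that this divergence is at most $1/2$. Pinsker's inequality and Le Cam's two-point bound give
$$
\mathcal R_N(\alpha)\ge c\,h^{p\alpha-1}\ge c\,N^{-\frac12\left(1-\frac1{p\alpha}\right)}.\qquad\text{∎}
$$

## D Proof for Section 4

### D.1 Proof of Corollary 4.1

By (2), $|U(x,y)-\gamma(\bar R(y)-\bar R(x))|\le\gamma C_0L$. This bounds $\|U\|_\oplus$. It also shows that every $\mathsf P(x,\cdot)$ has density between $e^{-2\gamma C_0L}$ and $e^{2\gamma C_0L}$ with respect to $\mu_*$. The lower bound gives a unique stationary distribution by Doeblin's criterion.

The stationary distribution and all iterates are mixtures of the measures $\mathsf P(x,\cdot)$, so they obey the same density bounds. For any of them,
$$
W(\mu_*)-W(\mu)=\gamma^{-1}D_{\mathsf{KL}}(\mu\mid\mu_*)\le2C_0L.
$$

For the converse, the regret of any $\mu$ is at least
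$$
\gamma^{-1}\log\int e^{\gamma\bar R}\,d\mu_{\mathsf{ref}}-\int\bar R\,d\mu.
$$
The method's output has the same law under the two populations. Averaging this bound over $\bar R=\pm cg$ cancels the last term. The positivity claim is the equality case of the Cauchy–Schwarz inequality. ∎

### D.2 Proof of Proposition 4.2

The weights
$$
a(x,y)=\mu_*(x)\,\mathsf Q(x,y)\,\sigma\bigl(\gamma(\bar R(y)-\bar R(x))\bigr)
$$
are symmetric. Write $\mathcal E(g)=\frac12\sum_{x,y}a(x,y)(g(y)-g(x))^2$, so that $\mathcal E(g)\ge\lambda\operatorname{Var}_{\mu_*}(g)$.

Since $\log\sigma$ is 1-Lipschitz, (2) shows that using $U_0$ multiplies each acceptance probability by $1+\varepsilon(x,y)$, where $|\varepsilon(x,y)|\le\eta:=e^{\gamma C_0\delta^p}-1$.

Write $\mu=g^2\mu_*$ with $g>0$. Apply stationarity to $\log g$, and then use $\log z\le z-1$ and the Cauchy–Schwarz inequality:
$$
\begin{aligned}
0&=\sum_{x,y}a(x,y)(1+\varepsilon(x,y))\,g(x)^2\log\frac{g(y)}{g(x)}\\
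&\le\sum_{x,y}a(x,y)(1+\varepsilon(x,y))\,g(x)(g(y)-g(x))\\
&\le-\mathcal E(g)+\eta\sqrt{2\mathcal E(g)}.
\end{aligned}
$$
Thus $\mathcal E(g)\le2\eta^2$. The standard comparison between total variation and Hellinger affinity now gives
$$
d_{\mathsf{TV}}(\mu,\mu_*)^2\le1-\Bigl(\int g\,d\mu_*\Bigr)^2=\operatorname{Var}_{\mu_*}(g)\le\frac{2\eta^2}\lambda.\qquad\text{∎}
$$
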